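# How Much Cleaning Does a Certain Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is certain for an incomplete training set if it is optimal however the missing values are filled in. When no such model exists, some examples must be cleaned, and which ones matter depends on values that have not yet been seen. We compare a cleaner that discovers these values one example at a time with a cleaner that knows them in advance.

For an SVM with $d$ features, let $k$ be the number of incomplete examples that can reach the margin of the true model. Cleaning these $k$ examples suffices. We prove that a cleaner who does not know them needs $\Theta(k\cdot\min\{k,d\})$ cleanings in the worst case, and that $(d+1)k$ is achievable in polynomial time. A randomized version has a dimension-free guarantee for every kernel, which is also tight. On log-concave data with a bounded number of missingness patterns, it needs only $O(k+d^2\log n)$ cleanings. For linear and ridge regression, we reach an approximately certain model in expected polynomial time, and match the informed cleaner up to factors that depend only on a condition number.

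## 1 Introduction

Recovering a missing training value may require a new measurement or an expert's time. Zhen, Aryal, Termehchy, Aghasi and Chabada [1] asked when this work can be skipped. They called a model *certain* if it is optimal for every repair of the data, and *approximately certain* if it is nearly optimal for every repair. Their checks can tell a user that no cleaning is needed, but a negative answer does not say what to clean. Negative answers are common: of their eight datasets with naturally missing values, two had a certain model and two more had an approximately certain one.

Later work looks for small sets of examples whose repair makes a model certain [2]. Such a set must work for all values that the repaired examples might take. A user, however, sees each value as it is recovered and can adapt. The most demanding benchmark is therefore the smallest set that works for the *true* values, chosen with hindsight. It is not clear that any algorithm can approach it. Training losses are sums of unknown terms, and even comparing two such sums can take $n$ queries when one would do in hindsight [9, 10].

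We show that this benchmark can be approached, with no assumption on why values are missing. For SVM, the method is to train on the worst repair of every incomplete example and clean the support vectors of the result. Our contributions are as follows.

- For **linear SVM**, we give a deterministic polynomial-time algorithm that cleans at most $(d+1)k$ examples. Here $k$ counts the incomplete examples that can be support vectors of the true model, and we give conditions under which $k$ equals the hindsight optimum. On log-concave data, the factor $d+1$ improves to a multiple of the number of missingness patterns, up to an additive term (Section 4).
- For **every kernel SVM**, we give two bounds that do not involve the dimension. One is a margin bound, and the other is $6k^2$ (Section 5).
- We prove **matching lower bounds** for all randomized algorithms, whatever their running time. The optimal cleaning cost is $\Theta(k\cdot\min\{k,d\})$ (Section 6).
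- For **linear and ridge regression**, we reach an $\varepsilon$-certain model with $O(\kappa^2)$ times the cleanings that hindsight needs for threshold $\Omega(\varepsilon/\kappa^2)$. Here $\kappa$ measures how much the incomplete examples can increase the curvature of the loss. Polynomial dependence on $\kappa$ is necessary (Section 7).

## 2 Background

### 2.1 Supervised Learning

**Training loss.** There are $n$ examples with known labels $y_i$. For features $X=(x_1,\dots,x_n)$, the loss of a model $w$ is
$$L_X(w)=R(w)+\sum_{i=1}^n f_i(w,x_i).$$
Every $L_X$ in this paper is strongly convex, and $w_X$ denotes its minimizer. We write $t_+=\max\{t,0\}$.

**SVM.** Let $\phi$ be a continuous feature map into a Hilbert space of dimension $d\le\infty$. An SVM has
$$R(w)=\tfrac12\|w\|^2,\qquad f_i(w,x)=\ell\big(y_i\langle w,\phi(x)\rangle\big),$$
where $\ell:\mathbb R\to[0,\infty)$ is convex and vanishes exactly on $[1,\infty)$. The hinge loss $C(1-t)_+$ and the squared hinge loss $C(1-t)_+^2$ are examples. Linear SVM has $\phi(x)=x$. An intercept is a constant feature.

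### 2.2 Missing Values and Repairs

**Repairs.** Example $i$ has a known nonempty compact set $B_i$ of possible values. Usually $B_i$ is a box, with one interval for each missing value, or a finite list of candidates. The example is *incomplete* if $B_i$ has more than one point, and $I$ is the set of incomplete examples. A *repair* is an element of $B_1\times\dots\times B_n$.

**Ground truth.** One unknown repair $X^\circ$ is the truth. We write $L^\circ=L_{X^\circ}$ and call $w^\circ=w_{X^\circ}$ the *true model*.

**Cleaning.** Cleaning example $i$ reveals $x_i^\circ$. When a set $S$ has been cleaned, $U=I\setminus S$ denotes the remaining incomplete examples. An *$S$-repair* is a repair that agrees with $X^\circ$ on $S$.

## 3 Cleaning for Certain Models

**Definition 3.1.** Following [1], a model $w$ is *$\varepsilon$-certain after cleaning $S$* if $L_X(w)-\min L_X\le\varepsilon$ for every $S$-repair $X$. It is *certain* if $\varepsilon=0$. The *hindsight optimum* $\mathrm{OPT}_\varepsilon$ is the least $|S|$ for which such a model exists.

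The truth is always an $S$-repair, so a certain model must equal $w^\circ$.

**Problem.** Given the sets $B_i$ and the labels, clean examples adaptively until an $\varepsilon$-certain model can be returned. The cost is the number of examples cleaned.

**Example 3.2.** Take one feature, positive labels, and the hinge loss with $C=1$. One example is complete with $x=10$, one lies in $[1,2]$, and a million lie in $[3,20]$. The model trained on the complete example is $w=0.1$, and every incomplete example can violate its margin. Yet $w^\circ\ge1/2$ in all cases, so cleaning the example in $[1,2]$ is enough.

We analyze randomized cleaners by charging each step to the example it cleans.

**Lemma 3.3.** *Fix the ground truth and numbers $\psi_i\ge0$ for $i\in I$. Suppose that at every step, conditioned on the past, the example cleaned has expected $\psi$-value at least $\theta>0$. Then the expected cost is at most $\theta^{-1}\sum_{i\in I}\psi_i$.*

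*Proof.* Let $i_1,\dots,i_N$ be the cleaned examples. They are distinct, so
$$\sum_i\psi_i\ \ge\ \mathbb E\sum_{t\le N}\psi_{i_t}\ \ge\ \theta\sum_t\Pr[N\ge t]\ =\ \theta\,\mathbb EN.\qquad∎$$

## 4 Cleaning for SVM

### 4.1 Which Examples Must Be Cleaned

Define the worst-case margin of example $i$, and its slack at the true model, by
$$\mu_i(w)=\min_{x\in B_i}y_i\langle w,\phi(x)\rangle,\qquad m_i=\mu_i(w^\circ)-1 .$$
The function $\mu_i$ is continuous, concave and positively homogeneous. Call $i\in I$ *critical* if $m_i\le0$, and let $k$ be the number of critical examples. Thus $k$ is the least number of cleanings after which no incomplete example can be a support vector, which is the main SVM criterion of [1].

**Lemma 4.1.** *Always $\mathrm{OPT}_0\le k$. If $m_i\ne0$ for all $i\in I$, then the following also hold.*

1. *If $\ell$ is differentiable, and any two points of the same $B_i$ have linearly independent feature vectors, then $\mathrm{OPT}_0=k$. This covers squared-hinge linear SVM with an intercept.*
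2. *For the hinge loss with the Gaussian kernel and boxes, $\mathrm{OPT}_0=k$.*
3. *For hinge-loss linear SVM, suppose all entries lie in $[-1,1]$ and each missing value ranges over $[-1,1]$. Then $k\le\mathrm{OPT}_0+ds$, where $s$ is the number of examples whose true margin is exactly $1$. If those examples are linearly independent, then $s\le d$.*

*Proof.* A noncritical incomplete example has zero loss near $w^\circ$ under all its repairs. Once the critical examples are cleaned, every remaining $L_X$ therefore agrees with $L^\circ$ near $w^\circ$. By convexity, $w^\circ$ is certain.

Now suppose $w^\circ$ is certain after cleaning $S$. Each critical $i\notin S$ has a value $x\in B_i$ with margin below $1$.

(1) The gradient of $f_i(\cdot,x)$ at $w^\circ$ is a nonzero multiple of $\phi(x)$. For any other $x'\in B_i$, the gradient is a multiple of $\phi(x')$, so it is different. Two $S$-repairs that differ only in this way cannot both be minimized at $w^\circ$. Hence no such $i$ exists.

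(2) Infinitely many $x\in B_i$ have margin below $1$. Choose one distinct from all true examples. Optimality for $X^\circ$ puts $w^\circ$ in the span of the $\phi(x_j^\circ)$. Optimality after replacing $x_i^\circ$ by $x$ puts $w^\circ-Cy_i\phi(x)$ in the same span. This contradicts the linear independence of Gaussian feature vectors at distinct points.

(3) Fix a feature $j$, and let $J$ be the uncleaned critical examples that miss it. Each has a vertex of its box with margin below $1$, where coordinate $j$ of its gradient is $\pm C$. It also has a repair with entry $j$ equal to zero, where coordinate $j$ of every subgradient is $0$.

Form two $S$-repairs by taking the larger, respectively the smaller, of these contributions throughout $J$, and the truth elsewhere. The two contributions of $J$ differ by $C|J|$. All other terms contribute a number in one fixed interval of length at most $Cs$. Both totals must be able to vanish, so $|J|\le s$. Sum over $j$. ∎

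### 4.2 Choosing Examples and Learning the Model

The critical examples are defined through $w^\circ$, which we do not know. Let
$$F_S(w)=\tfrac12\|w\|^2+\sum_{i\notin U}f_i(w,x_i^\circ)$$
be the known part of the loss. The *pessimistic model* is the robust SVM
$$c=\arg\min_w\ F_S(w)+\sum_{i\in U}\ell(\mu_i(w)).\tag{1}$$
By the sum and chain rules for subdifferentials, there are multipliers $\alpha_i\ge0$ and supergradients $z_i$ of $\mu_i$ at $c$ such that
$$-\alpha_i\in\partial\ell(\mu_i(c)),\qquad\sum_{i\in U}\alpha_iz_i\in\partial F_S(c).\tag{2}$$

The model $c$ may be far from $w^\circ$. The next lemma shows that its support vectors nevertheless reach the margin of $w^\circ$ on average.

**Lemma 4.2.** *If all $\alpha_i$ vanish, then $c$ is certain. Otherwise, one can compute from (2) a probability distribution $p$ on $U$, supported on at most $d+1$ examples, such that*
$$\sum_{i\in U}p_i\,m_i\le0\tag{3}$$
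*for every ground truth consistent with the values seen so far.*

*Proof.* If all $\alpha_i$ vanish, then $c$ minimizes $F_S$ and $\mu_i(c)\ge1$ for all $i\in U$. For every $S$-repair $X$ and every $w$, we get $L_X(c)=F_S(c)\le F_S(w)\le L_X(w)$.

Otherwise, consider the chain
$$\begin{aligned}
F_S(c)+\sum_{i\in U}\alpha_i\langle z_i,w^\circ-c\rangle
&\le F_S(w^\circ)\le L^\circ(w^\circ)\le L^\circ(c)\\
&\le F_S(c)+\sum_{i\in U}\ell(\mu_i(c))\\
&\le F_S(c)+\sum_{i\in U}\alpha_i\,(1-\mu_i(c)).
\end{aligned}$$
The steps use, in order, the second part of (2), nonnegativity of $\ell$, optimality of $w^\circ$, monotonicity of $\ell$, and the first part of (2) with $\ell(1)=0$.

Homogeneity gives $\langle z_i,c\rangle=\mu_i(c)$ and $\langle z_i,w\rangle\ge\mu_i(w)$ for all $w$. The chain therefore says that $\langle\bar z,w^\circ\rangle\le1$, where $\bar z=\sum_i\alpha_iz_i/\sum_i\alpha_i$.

By Carathéodory's theorem, $\bar z=\sum_ip_iz_i$ for a distribution $p$ with at most $d+1$ nonzero entries. If $d=\infty$, take $p$ proportional to $\alpha$. Then $\sum_ip_im_i\le\langle\bar z,w^\circ\rangle-1\le0$. ∎

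> **Algorithm 1: Cleaning until the SVM is certain**
>
> 1. Solve (1) and obtain the multipliers in (2).
> 2. If all $\alpha_i=0$, return $c$.
> 3. Compute $p$ as in Lemma 4.2. Clean by one of the following rules, fixed in advance, and go to step 1.
>    - **All:** clean every example in the support of $p$.
>    - **Sample:** clean one example drawn from $p$.
>    - **Mix:** given a partition of $I$ into groups, choose uniformly a group of positive $p$-mass. With probability $1/2$, clean an example drawn from $p$ conditioned on that group. Otherwise, clean a uniform member of the support of $p$ in that group.

**Theorem 4.3.** *Algorithm 1 always returns a certain model. With rule All, it cleans at most $(d+1)k$ examples in at most $k$ cleaning rounds. For linear SVM with the hinge or squared hinge loss, and boxes or finite lists, it runs in polynomial time.*

*Proof.* Every round that does not return cleans a new example, so the algorithm stops. Its output is certain by Lemma 4.2. By (3), the support of $p$ contains a critical example. Rule All thus cleans a new critical example in every round, at cost at most $d+1$.

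For a box with center $\bar x$ and half-widths $r_j$, we have $\mu_i(w)=y_i\langle w,\bar x\rangle-\sum_jr_j|w_j|$. For a list, $\mu_i$ is a minimum of finitely many linear functions. In both cases (1) is a convex quadratic program of polynomial size. Its solution and multipliers can be found exactly in polynomial time [20]. The Carathéodory reduction is linear algebra. ∎

### 4.3 Log-Concave Data

For Gaussian or other log-concave features, the factor $d+1$ can be removed. Only the observed entries of the incomplete examples need to be random.

**Theorem 4.4.** *Consider linear SVM, and suppose $I$ is partitioned into $P$ groups. Within each group, the examples share their label, missing features and intervals, and their observed parts are i.i.d. from a log-concave distribution. With probability at least $1-1/n$ over these observed parts, the following holds for all choices of the complete examples and the true missing values. Rule Mix has expected cost at most*
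$$22\,P\,k+O(P^2d^2\log n).$$

*Proof.* For each group $g$ we will choose $\delta_g>0$. For $i$ in that group, set
$$\psi_i=\min\{d+1,\ (1-m_i/\delta_g)_+\}.$$
By (3), in each round some group of positive mass has conditional mean of $m_i$ at most zero. If a member of the support in this group has $\psi_i=d+1$, the uniform draw has expected $\psi$-value at least $1$. Otherwise $\psi_i\ge1-m_i/\delta_g$ on that support, and the draw from $p$ has expected $\psi$-value at least $1$. Lemma 3.3 bounds the expected cost by $2P\sum_i\psi_i$.

We use the relative Vapnik–Chervonenkis inequalities for halfspaces [19, Theorem 5.1]. With probability $1-1/n$, the following holds for every group $g$, of size $n_g$, and every halfspace. If the halfspace has probability $\nu$ and contains $N$ of the group's observed parts, then
$$N\le2n_g\nu+A,\qquad n_g\nu\le2N+A,\qquad A=O(d\log n).\tag{4}$$

Fix a group and regard $w^\circ$ as a fixed vector, which is allowed because (4) is uniform. The slack is an affine function of the observed part. For a fresh example it is thus a log-concave random variable $m$, and its distribution function $\Phi$ is log-concave. Since $\psi_i=\int_0^{d+1}\mathbf 1[m_i\le\delta_g(1-t)]\,dt$, inequality (4) gives
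$$\sum_{i\in g}\psi_i\le2n_gJ+(d+1)A,\qquad J=\int_0^\infty\Phi(\delta_g(1-t))\,dt .$$

We can choose $\delta_g$ so that $J\le e\,\Phi(0)+1/n$.

- If $0<\Phi(0)<1$, let $1/\delta_g>0$ be a supergradient of $\log\Phi$ at $0$. Then $\Phi(s)\le\Phi(0)e^{s/\delta_g}$ for all $s$, so $J\le e\,\Phi(0)$.
- If $\Phi(0)=0$, then $J\le\Phi(\delta_g)$, which tends to $0$ as $\delta_g\to0$.
- If $\Phi(0)=1$, then $J=\mathbb E(1-m/\delta_g)_+$, which tends to $1$ as $\delta_g\to\infty$.

By (4), $n_g\Phi(0)\le2k_g+A$, where $k_g$ counts the critical examples in the group. Hence $\sum_{i\in g}\psi_i\le4e\,k_g+O(dA)$. Sum over the groups, multiply by $2P$, and use $8e<22$. ∎

With one incomplete feature and two classes, $P=2$.

## 5 Cleaning for Kernel SVM

Theorem 4.3 gives no cost bound when $d=\infty$. This case includes the Gaussian kernel and the arc-cosine kernels that [1] uses to represent neural networks. We give two bounds that hold in every dimension.

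### 5.1 A Margin Bound

Let $k_\delta=|\{i\in I:m_i<\delta\}|$ count the examples that can come within $\delta$ of the true margin. Let $D=\max_{i\in I}(-m_i)_+$ be the deepest possible violation of that margin.

**Theorem 5.1.** *For every kernel, rule Sample has expected cost at most*
$$\inf_{\delta>0}\ \sum_{i\in I}\Big(1-\frac{m_i}{\delta}\Big)_+\ \le\ \inf_{\delta>0}\Big(1+\frac D\delta\Big)k_\delta .$$

*Proof.* Set $\psi_i=(1-m_i/\delta)_+$. By (3), $\sum_ip_i\psi_i\ge1-\delta^{-1}\sum_ip_im_i\ge1$, so Lemma 3.3 applies with $\theta=1$. Only $k_\delta$ of the $\psi_i$ are nonzero, and each is at most $1+D/\delta$. ∎

The algorithm does not need to know $\delta$ or $D$. With finite lists and the hinge or squared hinge loss, (1) is a quadratic program in the kernel matrix of all candidates. With boxes and a nonlinear kernel, evaluating $\mu_i$ is the nonconvex problem already met in [1], and we bound only the number of cleanings.

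### 5.2 A Bound in Terms of $k$ Alone

**Theorem 5.2.** *For every kernel, some deterministic algorithm returns a certain model after at most $6k^2$ cleanings. We do not claim that it is efficient.*

*Proof.* Let $N(v)=\{i\in U:\mu_i(v)<1\}$. A round with parameter $K$ proceeds as follows.

1. If the minimizer $v$ of $F_S$ has $N(v)=\emptyset$, return it. It is certain, as in Lemma 4.2.
2. Otherwise, let $v$ minimize $F_S$ subject to $|N(v)|\le K$. The feasible region is a finite union of closed convex sets, so the minimum is attained. If the region is empty, end the round.
3. Clean $\{i\in U:\mu_i(v)\le1\}$ if this set has at most $K$ members. Otherwise clean $N(v)$.

Suppose $K\ge k$, and let $T$ be the set of uncleaned critical examples. The function
$$G=F_S+\sum_{i\in T}f_i(\cdot,x_i^\circ)$$
agrees with $L^\circ$ near $w^\circ$, so $w^\circ$ is its unique minimizer. If $T=\emptyset$, step 1 returns.

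If step 1 does not return, the round cleans a member of $T$. This is clear when $N(v)$ meets $T$, so suppose it does not. Since $w^\circ$ is feasible in step 2,
$$G(v)=F_S(v)\le F_S(w^\circ)\le G(w^\circ).$$
Hence $v=w^\circ$, and step 3 cleans all of $T$.

Run $K$ rounds for each $K=1,2,4,\dots$. If $k=0$, nothing is cleaned. Otherwise cleaning ends with the first $K\ge k$, which is less than $2k$. The total cost is at most $\frac43(2k)^2<6k^2$. ∎

## 6 Lower Bounds

**Theorem 6.1.** *Fix any SVM loss $\ell$ and integers $h\ge q\ge2$. There is an incomplete training set for linear SVM, with boxes, $O(qh)$ examples and $3q+2$ features including an intercept, and there is a distribution over its ground truths, such that:*

1. *every ground truth has exactly $h+q-1$ critical examples, and no $m_i$ is zero;*
2. *a randomized algorithm that cleans at most $qh/16-1$ examples outputs $w^\circ$ with probability at most $1/2$.*

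*With more features, one can also ensure that $k_\delta\le2h$ and $D\le34q\delta$ for some $\delta>0$.*

*Proof.* We first build a system of uncertain linear inequalities and then turn it into an SVM.

**The inequalities.** Choose unit vectors $\beta_1,\dots,\beta_h$ with pairwise inner products at most $1-\gamma$, where $0<\gamma\le1$. For the main claim, take distinct vectors in the plane. For the last claim, take the standard basis of $\mathbb R^h$ and $\gamma=1$. In both cases $\|\beta_t\|_1\le\sqrt2$. Put $\Lambda=32q/\gamma^2$.

Let $Q$ be the polytope of points $u=(a,b_1,\dots,b_q)$ such that $a\in\mathbb R^q$ is a probability vector and
$$b_g\in(1-a_g)\operatorname{conv}\{\beta_1,\dots,\beta_h\}\quad\text{for all }g.$$
It is described by $O(qh)$ linear inequalities.

For each *cell* $(g,t)\in[q]\times[h]$, add an uncertain inequality $s_{g,t}(u)\ge0$, where
$$s_{g,t}(u)=\frac4\gamma\big(1-\langle\beta_t,b_g\rangle\big)+\tau-\xi a_g+\frac1{q-1}\sum_{g'\ne g}\langle\zeta_{g'},b_{g'}\rangle .$$
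The cell's missing values are $\tau\in[-1,1]$, $\xi\in[0,\Lambda]$, and the entries of the vectors $\zeta_{g'}$, each in $[-1,1]$. Cells with the same $g$ form a *group*.

**The ground truths.** Draw $\omega=(j,t_1,\dots,t_q)$ uniformly from $[q]\times[h]^q$.

- For $g\ne j$, cell $(g,t_g)$ is a *blocker*: $\tau=0$, $\xi=\Lambda$, $\zeta=0$.
- Cell $(j,t_j)$ is the *pointer*: $\tau=-1$, $\xi=4/\gamma$, and $\zeta_g=\beta_{t_g}$ for $g\ne j$.
- Every other cell has $\tau=1$, $\xi=0$, $\zeta=0$, so its inequality holds throughout $Q$.

Let $u^\omega\in Q$ have $a=e_j$, $b_j=0$, and $b_g=\beta_{t_g}$ for $g\ne j$. It satisfies the blockers and the pointer with equality.

No other point of $Q$ satisfies them. Given one that does, put $\eta_g=1-\langle\beta_{t_g},b_g\rangle\ge0$ for $g\ne j$, and let $\eta$ be the mean of these numbers. The blockers give $\Lambda a_g\le4\eta_g/\gamma$, and summing yields
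$$1-a_j\le\frac{\gamma(q-1)}{8q}\,\eta .$$
Since $\|b_j\|\le1-a_j$, the pointer gives
$$\eta\le\frac4\gamma\big(1-a_j-\langle\beta_{t_j},b_j\rangle\big)\le\frac8\gamma(1-a_j)\le\frac{q-1}q\,\eta .$$
Thus $\eta=0$ and $a_j=1$, which forces $u=u^\omega$.

Let $\underline s_{g,t}$ be the minimum of $s_{g,t}(u^\omega)$ over the cell's missing values. Then
$$\begin{aligned}
&\underline s_{g,t}\ge3-\sqrt2>1&&\text{if }g\ne j\text{ and }t\ne t_g,\\
&-(\Lambda+3)<\underline s_{g,t}\le-1&&\text{for the other }h+q-1\text{ cells.}
\end{aligned}\tag{5}$$

**The SVM.** Fix a small $\sigma>0$. Encode each inequality $b+\langle r,u\rangle\ge0$, including those describing $Q$, by the vector $x=(1+\sigma b,\,r)$. Add the vector $(1,0)$. The missing values of a cell affect separate coordinates, so its possible vectors form a box. The vector $v^\omega=(1,\sigma u^\omega)$ satisfies
$$\langle v^\omega,x\rangle-1=\sigma\big(b+\langle r,u^\omega\rangle\big).\tag{6}$$

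We claim that $v^\omega$ is the shortest vector whose inner product with every true $x$ is at least $1$. As the only feasible point, $u^\omega$ is also the shortest. Hence $u^\omega=\sum_i\lambda_ir_i$ with $\lambda_i\ge0$ supported on the tight inequalities. Therefore
$$v^\omega=\sum_i\sigma\lambda_ix_i+\Big(1-\sigma\sum_i\lambda_i(1+\sigma b_i)\Big)(1,0).$$
For small $\sigma$ this is a nonnegative combination of tight vectors, which proves the claim. One $\sigma$ works for all of the finitely many $\omega$.

The training examples are $(Tx,1)$ with label $+1$, for a large number $T$. The rescaled true model $v_T=Tw^\circ$ minimizes
$$\frac{\|v\|^2}{2T^2}+\sum_i\ell\big(\langle v,(x_i,1/T)\rangle\big).$$
Comparison with $(v^\omega,0)$ shows that $\|v_T\|\le\|v^\omega\|$ and that the sum of the losses tends to zero. By the claim, every limit point of $v_T$ is $(v^\omega,0)$.

By (6), the slack of cell $(g,t)$ therefore tends to $\sigma\underline s_{g,t}$. For large $T$, (5) gives part 1. It also gives the last claim with $\delta=\sigma$, because $\Lambda+3\le34q$ when $\gamma=1$. Moreover, distinct $\omega$ have distinct true models.

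**The number of cleanings.** By averaging over the algorithm's coins, we may assume it is deterministic. The true model determines $\omega$. With one extra cleaning, the algorithm thus cleans the pointer whenever its output is correct. It now makes at most $qh/16$ cleanings.

Consider the *null input* in which all $q$ cells $(g,t_g)$ are blockers. The runs on $\omega$ and on the null input coincide until $(j,t_j)$ is cleaned. Since $j$ is independent of $(t_1,\dots,t_q)$, the probability of cleaning the pointer is $1/q$ times the expected number of blockers found on the null input.

On the null input, the first $\lfloor h/4\rfloor$ cells cleaned in a group contain its blocker with probability at most $1/4$. At most $q/4$ groups receive more cleanings than that. The expected number of blockers found is therefore at most $q/2$. ∎

**Corollary 6.2.** *Let $d\ge8$ and $k\ge32$. Over linear SVM instances with $d$ features and at most $k$ critical examples, the optimal worst-case cost of reaching a certain model is*
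$$\Theta\big(k\cdot\min\{k,d\}\big),$$
*both for deterministic algorithms and in expectation for randomized ones. Under Lemma 4.1(1), the optimal ratio to the hindsight optimum is $\Theta(\min\{\mathrm{OPT}_0,d\})$.*

*Proof.* Theorems 4.3 and 5.2 give the upper bound. Alternating cleanings between the two algorithms achieves it without knowing $k$. For the lower bound, take $h=\lfloor k/2\rfloor$ and $q=\min\{h,\lfloor(d-2)/3\rfloor\}$, and pad with zero features. By Theorem 6.1, an algorithm that is always correct has expected cost at least $\frac12(qh/16-1)\ge qh/64$. ∎

In the second instance of Theorem 6.1, $(1+D/\delta)k_\delta=O(qh)$. So the bound of Theorem 5.1 is also tight up to a constant in the worst case.

## 7 Cleaning for Approximately Certain Models

The squared loss has no flat region, so almost every missing value affects the exact optimum. For regression, the useful goal is an $\varepsilon$-certain model.

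### 7.1 Conditions on the Loss

Assume that $R$ and the $f_i$ are differentiable in $w\in\mathbb R^d$. Assume also that, after a known linear change of variables, every $L_X$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. We work in these variables, so
$$\begin{gathered}
\|w-w_X\|\le\|\nabla L_X(w)\|\le\kappa\|w-w_X\|,\\
\tfrac12\|w-w_X\|^2\le L_X(w)-L_X(w_X)\le\tfrac12\|\nabla L_X(w)\|^2 .
\end{gathered}\tag{7}$$

For regression, $f_i=\frac12(\langle w,x\rangle-y_i)^2$ and $R=\frac\lambda2\|w\|^2$ with $\lambda\ge0$. We whiten by $H=\lambda\,\mathrm{Id}+\sum_{i\notin I}x_ix_i^\top$, assumed invertible. Then $\kappa$ is the least number with $\lambda\,\mathrm{Id}+X^\top X\preceq\kappa H$ for all repairs. The algorithm does not need to know it.

The uncertainty of example $i$ at $w$ in direction $u$ is
$$W_i(w,u)=\max_{x,x'\in B_i}\langle\nabla f_i(w,x)-\nabla f_i(w,x'),u\rangle .$$

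**Definition 7.1.** Vectors $a_{i1},a_{i2},\dots$ form a *$\rho$-frame* for example $i$ at $w$ if, for all $u$,
$$W_i(w,u)\le\sum_t|\langle a_{it},u\rangle|\le\rho\,W_i(w,u),$$
and a pair $x,x'$ witnessing the second inequality can be found efficiently.

**Lemma 7.2.** *For the squared loss on a box, a $13$-frame can be computed efficiently, however many values are missing. For any loss on a list of $b$ candidates, a $(b-1)$-frame can be computed from the $b$ gradients.*

*Proof.* For a list, subtract the first candidate's gradient from each of the others.

For a box, write $x_j=\bar x_j+r_j\xi_j$ with $\xi\in[-1,1]^d$, using the original coordinates. Frames transform linearly under whitening. Put
$$A=\langle w,\bar x\rangle-y_i,\qquad t(\xi)=\sum_jr_jw_j\xi_j,\qquad z(\xi)=\sum_jr_ju_j\xi_j .$$
Let $T=\sum_jr_j|w_j|$ and $Z=\sum_jr_j|u_j|$ be the maxima of $t$ and $z$. Then
$$\langle\nabla f_i(w,x),u\rangle=\text{const}+\sum_j\xi_j\big\langle r_j(Ae_j+w_j\bar x),u\big\rangle+t(\xi)z(\xi).$$

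Take as the frame the vectors $2r_j(Ae_j+w_j\bar x)$ and $2Tr_je_j$ for all $j$. Their absolute inner products with $u$ sum to $2N+2TZ$, where $N$ is the maximum of the linear term. This sum is at least $W_i$. Comparing the maximizer of the linear term with its negative gives $W_i\ge2N$.

One of $\operatorname{sign}(w)$, $\operatorname{sign}(u)$ and their midpoint has $|tz|\ge TZ/6$. Indeed, if the first two fail, the midpoint has $t\ge5T/12$ and $z\ge5Z/12$. For this $\xi$, the values at $\xi$ and $-\xi$ average to the value at $0$ plus $t(\xi)z(\xi)$. Hence $W_i\ge TZ/6$, and $2N+2TZ\le13W_i$. All the witnesses are explicit. ∎

### 7.2 Choosing Examples and Learning the Model

**Lemma 7.3.** *Given $\rho$-frames at $w$ for all $i\in U$, one can compute in expected polynomial time a number $\Gamma(w)\ge0$, a distribution $\pi^w$ on $U$, and an $S$-repair $X^w$ such that:*

1. *if two $S$-repairs $X,X'$ differ only on $V\subseteq U$, then $\|\nabla L_X(w)-\nabla L_{X'}(w)\|\le\Gamma(w)\sqrt{\pi^w(V)}$;*
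2. *$\|\nabla L_{X^w}(w)\|\ge\Gamma(w)/(4\rho)$.*

*Proof.* Let $G$ be the Gram matrix of all frame vectors. If $U=\emptyset$ or $G=0$, take $\Gamma=0$. Otherwise let
$$\sigma=\max\{\langle G,Y\rangle:Y\succeq0,\ \operatorname{diag}Y=1\}=\min\{\operatorname{tr}E:E\text{ diagonal},\ E\succeq G\}.$$

Compute a positive diagonal $E\succeq G$ with trace at most $2\sigma$. Set $\Gamma^2=\operatorname{tr}E$ and $\pi^w_i=\sum_tE_{it}/\Gamma^2$, where $E_{it}$ is the diagonal entry for $a_{it}$. The relation $E\succeq G$ implies $\sum_{i,t}\langle a_{it},u\rangle^2/E_{it}\le1$ for all unit $u$. By Cauchy–Schwarz,
$$\sum_{i\in V}W_i(w,u)\le\sum_{i\in V}\sum_t|\langle a_{it},u\rangle|\le\Gamma\sqrt{\pi^w(V)},$$
which proves part 1.

Nesterov's theorem [17] says that hyperplane rounding of a feasible $Y$ gives signs $s$ with $\mathbb E\,s^\top Gs\ge\frac2\pi\langle G,Y\rangle$. Always $s^\top Gs\le\sigma$. Repeated rounding of a nearly optimal $Y$ therefore finds signs with $s^\top Gs\ge\Gamma^2/4$, in a constant expected number of trials.

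Let $u$ be the unit vector along $\sum s_{it}a_{it}$. Then $\sum_{i,t}|\langle a_{it},u\rangle|\ge\Gamma/2$. The frame witnesses give two $S$-repairs whose gradients differ by at least $\Gamma/(2\rho)$ along $u$. One of them satisfies part 2. ∎

> **Algorithm 2: Cleaning until a model is $\varepsilon$-certain**
>
> 1. Let $c$ be the model trained on any $S$-repair.
> 2. If $\Gamma(c)^2\le2\varepsilon$, return $c$.
> 3. Let $c'$ be the model trained on $X^c$. If $\Gamma(c')>2\Gamma(c)$, replace $c$ by $c'$, keeping its output from Lemma 7.3, and repeat this step.
> 4. Clean one example drawn from $\frac12(\pi^c+\pi^{c'})$, and go to step 1.

**Theorem 7.4.** *Let $M=32\rho\kappa$. Algorithm 2 always returns an $\varepsilon$-certain model, and its expected cost is at most*
$$2M^2\cdot\mathrm{OPT}_{\varepsilon/M^2}.$$
*It trains $O(\log M)$ models per cleaning. For linear and ridge regression with boxes, $M=O(\kappa)$ and the expected running time is polynomial.*

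*Proof.* Every $c$ considered is stationary for some $S$-repair. By Lemma 7.3(1), $\|\nabla L_X(c)\|\le\Gamma(c)$ for all $S$-repairs $X$. By (7), the returned model is $\varepsilon$-certain.

Let $c_0$ be the model from step 1. The same bound puts the model of every $S$-repair within $\Gamma(c_0)$ of $c_0$. For any such model $c$, Lemma 7.3(2) and (7) give $\Gamma(c)\le8\rho\kappa\,\Gamma(c_0)$. So step 3 repeats at most $\log_2(8\rho\kappa)$ times.

Let $S^*$ attain $\mathrm{OPT}_{\varepsilon/M^2}$. Consider an execution of step 4, and write $\Gamma=\Gamma(c)>\sqrt{2\varepsilon}$. By (7), the model of every $S^*$-repair lies within $\sqrt{2\varepsilon}/M$ of one common model. The truth is an $S^*$-repair, so
$$\|w_{X'}-w^\circ\|\le2\Gamma/M\quad\text{for every }S^*\text{-repair }X'.\tag{8}$$

On the other hand, Lemma 7.3(2) and (7) give
$$\|c-c'\|\ge\frac{\Gamma}{4\rho\kappa}=\frac{8\Gamma}{M}.$$
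Some $v\in\{c,c'\}$ thus has $\|v-w^\circ\|\ge4\Gamma/M$. Let $X$ be the $S$-repair on which $v$ was trained. Form $X'$ by replacing its values on $S^*$ with the true ones. Then $X'$ is both an $S$-repair and an $S^*$-repair, and it differs from $X$ only on $S^*\cap U$.

Combining (8), (7), $\nabla L_X(v)=0$, Lemma 7.3(1) and $\Gamma(v)\le2\Gamma$, we obtain
$$\frac{2\Gamma}M\le\|v-w_{X'}\|\le\|\nabla L_{X'}(v)-\nabla L_X(v)\|\le2\Gamma\sqrt{\pi^v(S^*\cap U)} .$$
Hence the cleaned example belongs to $S^*$ with probability at least $1/(2M^2)$. Apply Lemma 3.3 to the indicator of $S^*$. ∎

The theorem also covers regularized logistic regression with finite lists, given an exact training routine.

### 7.3 The Dependence on $\kappa$ Is Necessary

**Theorem 7.5.** *Let $\varepsilon=1/50$, $G\ge1$ and $N\ge1$. There is a one-feature regression instance with $\kappa=1+25GN$, and a distribution over its ground truths, such that $\mathrm{OPT}_{\varepsilon/G}=1$ always, but reaching an $\varepsilon$-certain model takes at least $N/2$ cleanings in expectation.*

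*Proof.* Take $\lambda=0$, one complete example $(x,y)=(1,1)$, and $N$ examples with $y=0$ and $x\in[0,5\sqrt G]$. A uniformly random one of these has true value $5\sqrt G$, and the rest have value $0$.

If $s$ is the sum of the squares of the repaired values, the excess loss of $w$ is
$$\frac{1+s}2\Big(w-\frac1{1+s}\Big)^2 .$$
Once the nonzero example is cleaned, $s\ge25G$, and $w=0$ is $\varepsilon/G$-certain. Until then, both $s=0$ and $s=25G$ are possible. Their optimal models are more than $1/2$ apart, so every $w$ has excess loss at least $1/32>\varepsilon$ on one of them. The algorithm must therefore find the nonzero example. ∎

Thus the factor lost in cost times the factor lost in threshold must be $\Omega(\kappa)$.

## 8 Related Work

**Certain Models and Minimal Repairs.** The definitions and the support-vector criterion come from [1]. The closest later work is [2]. It proves that minimal repairs are NP-hard to find, and reports a logarithmic approximation for almost minimal repairs that uses a search over edge repairs. A set that works for every imputation also works for the true one, so its size is at least our benchmark. Zhu et al. [6] enclose all possible ridge models. Li [3] certifies the excess loss of a fixed ridge model by a search that is exponential in a retained dimension, and shows that edge repairs can miss the worst case. ActiveClean [4] and CPClean [5] clean adaptively, aiming respectively at convergence of stochastic training and at certain nearest-neighbor predictions. We know of no earlier bound on the cost of a certain model relative to the hindsight optimum.

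**Explorable Uncertainty.** Comparing queries with a hindsight optimum goes back to Kahan [7]. Rule All is a witness-set algorithm in the sense of Bruce et al. [8], and resembles the basis argument of Clarkson [12]. Sampling within a witness set goes back to Pitt [13]. For sums of uncertain values, Erlebach et al. [9] prove linear adversarial lower bounds, which Megow and Schlöter [10] avoid by assuming random values. Our true missing values are adversarial throughout.

**Techniques.** Program (1) is robust classification with interval data [11]. The sum in Theorem 5.1 is an unnormalized buffered probability of exceedance [14], and is similar in form to hinge-loss mistake bounds [21]. The log-concavity estimate in Theorem 4.4 is a one-dimensional relative of Grünbaum's inequality. Theorem 5.2 adapts the intersecting-certificates argument of Blum and Impagliazzo [16]. The blockers and pointer in Theorem 6.1 are modeled on the pointer functions of Göös, Pitassi and Watson [15]. The weights in Lemma 7.3 are a Pietsch factorization, which Tropp [18] used for column selection.

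## 9 Conclusion

For SVM, the worst-case price of not knowing which examples to clean is a factor $\Theta(\min\{k,d\})$. A margin condition or log-concave features remove the dimension from this factor. For regression, the price depends only on how much the missing values can change the curvature.

Three gaps remain. The algorithm achieving $O(k^2)$ is not known to be efficient. The powers of $\kappa$ in Theorems 7.4 and 7.5 do not match. For linear SVM with the ordinary hinge loss, our bounds in terms of $k$ always hold, but we bound $k$ by $\mathrm{OPT}_0$ only under the conditions of Lemma 4.1(3), and with an additive term.
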